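# Almost linearly many lightpaths suffice for two-layer network design with a constant factor of extra channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of lightpaths needed in an undirected two-layer network when every physical path may serve as a lightpath, traffic is routed fractionally, and the channel limits may be exceeded by a constant factor $c$. Let $k$ be the total access capacity of the nodes, in whole lightpath units. For every $\varepsilon>0$ there is a $c$ for which $O(k^{1+\varepsilon})$ lightpaths suffice, however large the network is. One such design carries every traffic matrix that respects the access capacities and is routable in the physical layer. Conversely, for every fixed $c$ there is an $\varepsilon>0$ such that even a single traffic matrix can require $k^{1+\varepsilon}$ lightpaths. The upper bound is an existence result and gives a worst-case guarantee for the single-node cutset inequalities.

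Keywords: *two-layer network design, cutset inequalities, traffic grooming, multicommodity flow*

## 1 Introduction

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges, in which every edge is one channel of capacity 1. A vector $t\in\mathbb Z_+^V$ gives the number of *ports* at each node. We write $t(X):=\sum_{v\in X}t(v)$, set $k:=t(V)$, and call $(G,t)$ a *network*. A traffic matrix $D$ assigns a nonnegative demand to each unordered pair of nodes. It is *$t$-bounded* if $D(v):=\sum_w D_{vw}\le t(v)$ for all $v$. It is *routable* in a graph if a fractional multicommodity flow satisfies it with at most one unit on each edge.

A *design* is a multiset of paths of $G$, called *lightpaths*. The *load* of a multiset of paths is the largest number of times it uses one edge. The *virtual graph* of a design has one edge for each lightpath, joining its end-nodes. The design *carries* $D$ if $D$ is routable in the virtual graph. It is *universal* if it carries every $t$-bounded matrix that is routable in $G$.

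Making each edge a lightpath gives a universal design, but its size grows with $G$. We show that the size can be made almost linear in $k$.

**Theorem 1.1.** *For every $\varepsilon>0$ there are integers $c$ and $A$ such that every network with $k$ ports has a universal design of load at most $c$ with at most $Ak^{1+\varepsilon}$ lightpaths.*

**Theorem 1.2.** *For every integer $c\ge1$ there is an $\varepsilon>0$ with the following property. For arbitrarily large $k$, some network with $k$ ports has a $t$-bounded routable matrix that no design of load at most $c$ with fewer than $k^{1+\varepsilon}$ lightpaths carries.*

**Two-layer network design** Our starting point is the model studied by Raack and Koster [15], which follows Raghavan and Stanojević [17]. A fibre $e$ offers $B_e$ channels, lightpaths are installed in integer amounts, and traffic is routed fractionally over the lightpaths. We treat the case in which all physical paths are allowed and each lightpath costs 1. Scaling the channel capacity to 1 and replacing each fibre by $B_e$ parallel edges gives the setting above.

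A design of load $c$ uses at most $cB_e$ channels on fibre $e$. If all $B_e\ge c$, Theorem 1.1 can instead be applied to $\lfloor B_e/c\rfloor$ channels per fibre. The design then respects the channel limits and carries $D/(2c)$ for every $t$-bounded routable $D$.

**Two-layer cuts** Cutset inequalities [2, 3] are the standard source of lower bounds in network design. Raack and Koster extend them to two layers, prove that a single cut already gives an $\mathcal{NP}$-hard problem, and leave the practical value of their inequalities for future work. Our theorems measure the worst-case strength of the simplest cuts. Summing the cutset inequalities of the single nodes shows that any design carrying $D$, whatever its load, has at least
$$z:=\tfrac12\sum_{v\in V}\lceil D(v)\rceil$$
lightpaths. Theorem 1.1 with $t(v)=\lceil D(v)\rceil$ gives the following.

**Corollary 1.3.** *Suppose that all paths are allowed, each lightpath costs 1, and the linear relaxation of the design problem is feasible. Then there is an integer solution of cost at most $A(2z)^{1+\varepsilon}$ using at most $cB_e$ channels on each fibre $e$, where $c$ and $A$ depend only on $\varepsilon>0$.*

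By Theorem 1.2, no fixed $c$ allows the factor $z^\varepsilon$ to be replaced by a power of $\log z$.

**Sparsifiers and routing** Much of the theory of traffic grooming concerns special topologies such as rings [6]. In general graphs, randomized rounding [16] turns fractional paths into integral ones, but with a load that grows with $|V|$.

The virtual graph of Theorem 1.1 is in particular a flow sparsifier of constant quality. The closest earlier result we know is Chuzhoy's constant-quality sparsifier of size $k^{O(\log\log k)}$ [7]; see [5] for a recent account. It is obtained by contraction and need not consist of lightpaths. The integral structures of Chuzhoy [8] and of Chekuri and Chuzhoy [4] have constant load but lose a polylogarithmic factor in throughput or treewidth. Theorem 1.1 achieves integral paths, constant load and full throughput together.

Several of our tools adapt known ideas:

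- well-linked decompositions [7], ball growing [13] and irrelevant edges [18];
- the lemmas of Frostman and Vitali [14];
- the cut-matching game [12], played in disjoint clusters as in [8] and with repeated cluster splitting as in [9];
- two-phase routing [19].

A different cut-matching game with a constant number of hops appears in [10].

**Basic observations** For $Y\subseteq X\subseteq V$ let $d_X(Y)$ be the number of edges between $Y$ and $X\setminus Y$. We regard $G[X]$ as a network with port vector $t_X$. It keeps the ports in $X$ and receives one more at the inner end of every edge leaving $X$. With $d(X):=t_X(X)$ we have
$$d(Y)=t_X(Y)+d_X(Y),\qquad d(X\setminus Y)=d(X)-t_X(Y)+d_X(Y).\tag{1}$$
Since $d$ is a cut function, $d(X\setminus Z)$ and $d(X\triangle Z)$ are at most $d(X)+d(Z)$. We put $\rho(U):=\min\{d(Z):Z\supseteq U\}$.

Multisets of nodes are identified with vectors. Two multisets of equal size are *joined* by a family of paths that pairs up their elements. Paths may have length zero, and walks used as lightpaths are tacitly shortened to paths.

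We use the integral max-flow min-cut theorem and the metric criterion [11]. The latter says that $D$ is routable if and only if $\sum D_{vw}\operatorname{dist}(v,w)$ is at most the total edge length for every choice of positive edge lengths.

**Lemma 1.4.** *It suffices to prove Theorem 1.1 for maximum degree at most 4.*

*Proof.* Replace each node $v$ by a $q\times q$ grid, where $q=d(\{v\})$. Attach its edges and ports to distinct nodes of the first row. Traffic between positions $i<j$ can use columns $i,j$ and row $i$, so routable matrices remain routable. Contracting the grids maps a universal design back to one for $G$. □

**Lemma 1.5.** *(a) A connected network has a design with at most $k$ lightpaths that carries all $t$-bounded matrices.*

*(b) Given a partition of $V$, universal designs for the parts, together with one lightpath for each edge between parts, form a universal design.*

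*Proof.* For (a), connect every port to one fixed node. For (b), the pieces of flow paths inside a part $X$ define a $t_X$-bounded matrix that is routable in $G[X]$. □

## 2 A lower bound

We use the fact that the flow relaxation of undirected edge-disjoint paths has an unbounded integrality gap for every fixed congestion.

**Proposition 2.1** (Andrews et al. [1]). *For all $c$ and $K$ there is an undirected graph $F$ with node pairs $(u_i,v_i)$ and simultaneously routable demands $\lambda_i\in[0,1]$, $i=1,\dots,n$, such that $\lambda:=\sum_i\lambda_i>0$ and every family of paths of load at most $c$ connects at most $\lambda/K$ of the pairs.*

*Proof of Theorem 1.2.* Take $F$ for $K=4c$ and an integer $g\ge4cn/\lambda$. Consider the reduced words of length at most $g$ in letters $a_1^{\pm1},\dots,a_n^{\pm1}$. Right multiplication by $a_i$ splits these words into chains. Closing each chain to a cycle gives a permutation, again called $a_i$. Let $\mathcal G$ be the finite group generated by these permutations. A reduced word $y$ of length at most $g$ maps the empty word to $y$. Hence $y$ represents an element of $\langle a_i\rangle$ only if it is a power of the letter $a_i$.

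A *direction* is a pair $(i,\gamma\langle a_i\rangle)$ with $\gamma\in\mathcal G$. Let $m$ be the number of directions. Since one pair can always be connected, $m\ge n\ge\lambda\ge4$.

Take a copy of $F$ for each $(\gamma,x)\in\mathcal G\times\{1,\dots,N\}^m$, in total $W=|\mathcal G|N^m$ copies. Add a *connector* from $v_i$ in copy $(\gamma,x)$ to $u_i$ in copy $(\gamma a_i,x+e)$ whenever the latter exists. Here $e$ is the unit vector of direction $(i,\gamma\langle a_i\rangle)$.

For each $i$, the connectors of type $i$ arrange the copies into $W/N$ lines of $N$ copies. Put a port at both ends of each line and a demand $\lambda_i$ between them. This matrix is routable, and $k=2nW/N$.

Consider a design of load at most $c$ with $L$ lightpaths that carries it. The *span* of a path is the $\ell_\infty$-distance between the positions $x$ of its ends. Every demand must cover distance $N-1$, so the spans of the lightpaths sum to at least $\lambda W(1-1/N)$.

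The connectors on a lightpath spell a reduced word. Cut it into blocks of $g$ letters, the last one possibly shorter. Altogether there are at most $L+cnW/g\le L+\lambda W/4$ blocks.

By the choice of $\mathcal G$, the connectors of one direction within a block are consecutive and traversed in the same sense. Between two consecutive ones, the lightpath contains a $u_i$–$v_i$ path in a copy of $F$, which we call a *passage*. Thus the span of a block is at most one plus its number of passages. Each copy contains at most $c\lambda/K=\lambda/4$ passages, because each connector is used at most $c$ times. It follows that
$$\lambda W(1-1/N)\le L+\lambda W/2 .$$
So $L=\Omega(N^m)$ while $k=\Theta(N^{m-1})$, and $L\ge k^{1+1/m}$ for large $N$. □

## 3 Structural studies

Fix $0<\varepsilon\le1$ and put $p:=1+\varepsilon$. We prove that every network of maximum degree at most 4 has a universal design of load at most $c$ with at most $Ak^p-k$ lightpaths. A *constant* depends only on $\varepsilon$. The numbers $c$ and $A$ are chosen last and sufficiently large, and no other constant depends on them.

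In Sections 3 and 4, $(G,t)$ is a counterexample with $|V|+|E|$ minimum and, subject to this, $k$ minimum. A routable matrix has $D(v)\le4$, so $t(v)\le4$ and $d(\{v\})\le8$.

For a partition of $V$ into at least two parts $X_i$, Lemma 1.5(b) gives a universal design of load at most $c$ and size at most
$$\sum_i\big(Ad(X_i)^p-d(X_i)\big)+\tfrac12\Big(\sum_i d(X_i)-k\Big)\le A\sum_i d(X_i)^p-k .$$
Hence
$$\sum_i d(X_i)^p>k^p.\tag{2}$$
In particular $G$ is connected. By Lemma 1.5(a) we have $k>c$, so $k$ exceeds any given constant. Every nonempty set $X$ has $d(X)\ge1$.

**Hubs.** Put $\sigma:=1+\varepsilon/2$ and fix $\beta_0:=1/\sigma<\beta_1<\beta_2<1$. Given a probability measure $\mu$ on $V$ and a constant $\omega$, write $\mu_X(Y):=\mu(X\cap Y)/\mu(X)$. A set $X$ with $\mu(X)>0$ is a *$\beta$-hub of size $\psi$* if $d(X)\le\psi$ and
$$t_X(Y)+\psi\,\mu_X(Y)^\beta\le\omega\,d_X(Y)\qquad\text{for all }Y\subseteq X\text{ with }\mu_X(Y)\le\tfrac12.\tag{3}$$
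A *hub* is a $\beta_2$-hub, so $\beta_0$-hubs and $\beta_1$-hubs are hubs. Hubs are connected, since a component $Y$ with $\mu_X(Y)\le1/2$ would have $d(Y)=0$.

**Lemma 3.1.** *There are a constant $\omega$ and a measure $\mu$ for which $V$ is a $\beta_0$-hub of size $k$.*

*Proof.* Call a nonempty set $S$ *strong* if $\sum_i d(S_i)^p\ge d(S)^p$ for all partitions of $S$. By (2), $V$ is strong.

Let $S$ be strong and let $Y\subseteq S$ satisfy $a:=t_S(Y)\le b:=t_S(S\setminus Y)$. Put $x:=d_S(Y)$. If $x<a$, then
$$(a+x)^p\ge(a+b)^p-(b+x)^p\ge(2a)^p-(a+x)^p.$$
So in every case $a\le\omega_0x$, where $\omega_0:=1/(2^{1-1/p}-1)\ge1$. In particular $d(Y)\le2\omega_0x$.

By induction on $d(S)$ we construct a measure $m_S$ on $S$ of total mass $d(S)^p$ such that all these $Y$ satisfy
$$m_S(Y)\le C_0\,x^\sigma d(S)^{p-\sigma},\qquad C_0:=(16\omega_0)^\sigma/(1-2^{\sigma-p}).\tag{4}$$
If $x=0$ then $Y$ is empty, and if $x\ge d(S)/(16\omega_0)$ then (4) is automatic. Hence any measure works when $d(S)<16$.

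Otherwise choose a partition of $S$ minimizing $\sum_i d(S_i)^p$ subject to $d(S_i)\le d(S)/2$ for all $i$. The singletons form a feasible partition, and the optimal parts are strong. Scale $\sum_i m_{S_i}$ down to total mass $d(S)^p$ to obtain $m_S$.

Now let $x<d(S)/(16\omega_0)$. Let $Y_i$ be the one of $S_i\cap Y$ and $S_i\setminus Y$ with fewer ports of $S_i$, and put $x_i:=d_{S_i}(Y_i)$. Then $\sum_i x_i\le x$. The set $Y':=Y\triangle\bigcup_iY_i$ is a union of parts, and $d(Y')\le4\omega_0x\le d(S)/2$. Merging these parts does not improve the partition, so $m_S(Y')\le(4\omega_0x)^p$. Therefore
$$m_S(Y)\le(4\omega_0x)^p+C_0\sum_i x_i^\sigma\,(d(S)/2)^{p-\sigma}\le C_0\,x^\sigma d(S)^{p-\sigma}.$$

Set $\mu:=m_V/k^p$ and let $\mu(Y)\le1/2$. Applying (4) to the shore with fewer ports gives $k\mu(Y)^{\beta_0}\le C_0d_V(Y)$. If that shore is $Y$, then $t(Y)\le\omega_0d_V(Y)$. Otherwise it has measure at least $1/2$, and (4) gives $t(Y)\le k\le2C_0d_V(Y)$. So any $\omega\ge3C_0$ works. □

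We fix this $\mu$ and an integer $\omega\ge\max\{3C_0,\,1+4/(2-2^{\beta_2})\}$.

**Lemma 3.2.** *Let $W\subseteq V$, $L>0$ and $\beta\in\{\beta_1,\beta_2\}$. Then $W$ contains disjoint $\beta$-hubs $X_i$ of sizes $L\mu(X_i)^\beta$ whose sizes sum to at least $L\mu(W)^\beta-d(W)$.*

*Proof.* Choose disjoint subsets of positive measure maximizing $\sum_i(L\mu(X_i)^\beta-d(X_i))$. Every term is nonnegative, and comparison with $\{W\}$ gives the bound on the sum.

Let $X$ be a chosen set and $Y\subseteq X$, with $m:=\mu(X)$ and $y:=\mu(Y)\le m/2$. By concavity, $m^\beta-(m-y)^\beta\le(2^\beta-1)y^\beta$. Splitting $X$ into $Y$ and $X\setminus Y$ gives no improvement, so $2d_X(Y)\ge(2-2^\beta)Ly^\beta$. Deleting $Y$ from $X$ gives none either, so $t_X(Y)-d_X(Y)\le Ly^\beta$ by (1). Together these give (3). □

**Flows in hubs.** We first treat single commodities.

**Lemma 3.3.** *Let $X$ be a hub, $b$ a positive integer, and $U,U'\subseteq X$ disjoint. The following hold in $G[X]$.*

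*(a) Multisets $P,Q\le b\,t_X$ of equal size can be joined with load at most $\omega b$.*

*(b) There are at least $\min\{\rho(U),\rho(U')\}/(2\omega)$ edge-disjoint $U$–$U'$ paths.*

*(c) Out of any $w$ ports of $X$, at least $\min\{w,\rho(U)\}/(2\omega)$ can be connected to $U$ by edge-disjoint paths.*

*Proof.* Every cut has a shore $Y$ with $\mu_X(Y)\le1/2$. By (3), it satisfies $t_X(Y)\le\omega d_X(Y)$ and $d(Y)\le2\omega d_X(Y)$. The first inequality gives the cut condition for (a), and the second gives it for (b).

In (c), a cut costs its edges plus the given ports on the shore containing $U$. Use the second inequality if that shore is $Y$, and the first otherwise. □

**Lemma 3.4.** *There is a constant $C_1$ with the following property. For a hub $X$ of size $\psi$ and $\kappa:=\psi/C_1$, one can route $\kappa\mu_X(x)\mu_X(y)$ units from $x$ to $y$ in $G[X]$, simultaneously for all ordered pairs.*

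*Proof.* Take positive edge lengths of total $L$ and regard the edges as intervals. Let $m(x,r)$ and $\ell(x,r)$ be the $\mu_X$-measure and the length of the closed ball of radius $r$ around $x$.

Some $x$ with $\mu(x)>0$ satisfies $\ell(x,r)\le L\,m(x,2r)$ for all $r$. Otherwise choose a violating radius $r_x$ for each such $x$. Repeatedly select a remaining $x$ with largest $r_x$ and discard all nodes within distance $2r_x$ of it. The selected balls of radius $r_x$ are disjoint, and their doubles cover the support of $\mu_X$. Their lengths thus sum to more than $L$, which is impossible.

Fix this $x$. Put $\beta:=\beta_2$, $a:=4^{1/(1-\beta)}$, $R:=a\omega L/\psi$ and $m_j:=m(x,4^{-j}R)$. Suppose that $m_0\le1/2$. Integrating (3) over the radii between $r=4^{-j-1}R$ and $2r$ gives
$$r\psi\,m_{j+1}^\beta/\omega\le\ell(x,2r)\le Lm_j,\qquad\text{that is,}\qquad m_{j+1}^\beta\le4^{j+1}m_j/a.$$
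By induction $m_j\le a^{-j}$ for all $j$, contradicting $\mu(x)>0$.

Hence $m_0>1/2$. Applying (3) to the complements of the larger balls gives $\int_R^\infty(1-m(x,r))\,dr\le\omega L/\psi$. The mean distance from $x$ is therefore at most $(a+1)\omega L/\psi$. The metric criterion gives the claim with $C_1:=2(a+1)\omega$. □

The next lemma uses this flow to route all bounded matrices with no loss at all.

**Lemma 3.5.** *Let $X$ and $\kappa$ be as in Lemma 3.4. Let $Z\subseteq V$ satisfy $\mu_X(Z)>1/2$, let $F$ be a spanning subgraph of $G[Z]$, and let $u\in\mathbb Z_+^Z$. Every $u$-bounded matrix is routable in $F$ if the following conditions hold:*

1. *$u(Z)\le\kappa/12$.*
2. *At most $\kappa/12$ edges of $G[X]$ with an end in $Z$ are missing from $F$.*
3. *At least $u(Y)$ edges of $F$ leave each $Y\subseteq Z$ with $\mu_X(Z\setminus Y)>1/2$.*

*Proof.* Of the flow in Lemma 3.4, at most $\kappa/12$ units start in $Z$ and fail to stay in $F$. So some component of $F$ has $\mu_X$-measure more than $1/2$, since otherwise at least $\kappa/4$ units would fail. By condition 3, this component contains all ports of $u$.

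Give $F$ positive lengths. Let $r$ be the least radius for which the closed ball around some node $z$ has measure more than $1/2$. For every node, the nodes at distance less than $r$ from it have measure at most $1/2$. Hence at least $\kappa/4-\kappa/12$ units start in the ball around $z$, stay in $F$, and travel a distance of at least $r$. The part of $F$ within distance $2r$ of $z$ thus has length at least $\kappa r/6\ge2r\,u(Z)$.

Integrating condition 3 over the radii above $2r$ shows that the rest of $F$ has length at least $\sum_v u(v)(\operatorname{dist}(z,v)-2r)$. So the total length is at least $\sum_v u(v)\operatorname{dist}(z,v)$. By the triangle inequality, this is at least $\sum D_{vw}\operatorname{dist}(v,w)$ for every $u$-bounded $D$. □

**Consequences of minimality.** Put $C:=24C_1$, and note that $C\ge2\omega$.

**Lemma 3.6.** *Let $X$ be a hub of size $\psi$ with $d(X)>12\omega$. Then $d(Z)\ge\psi/C$ whenever $\mu_X(Z)>1/2$. In particular $\rho(X)\ge\psi/C$.*

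*Proof.* No node $v$ has $\mu_X(v)>1/2$, since (3) for $X\setminus\{v\}$ would give $d(X)\le4\omega+8$. Among the sets with $\mu_X(Z)>1/2$, choose $Z$ with $d(Z)$ minimum and then $|Z|$ minimum. Suppose that $d(Z)<\psi/C=\kappa/24$.

The graph $G[Z]$ has an edge $e$, since otherwise summing (3) over the nodes of $Z\cap X$ gives $\psi/2<\omega d(Z)$. By the choice of $Z$ and (1), we have $t_Z(Y)<d_Z(Y)$ for all nonempty $Y\subseteq Z$ with $\mu_X(Z\setminus Y)>1/2$. Also $d(Z)+1\le\kappa/12$.

By Lemma 3.5, every $t_Z$-bounded matrix is routable in $G[Z]-e$. Thus $G-e$ routes the same $t$-bounded matrices as $G$, contradicting minimality. □

**Lemma 3.7.** *There is a constant $\Theta\ge2$ with the following property. If $X$ is a $\beta_1$-hub of size $\psi$ and $12\omega\le s<d(X)$, then for some integer $j\ge1$ both of the following hold.*

*(a) $X$ contains at most $\Theta^j$ disjoint hubs $H$ with $d(H)\le s$ whose union $U$ satisfies $\rho(U)\ge\psi/C$.*

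*(b) $X$ is the root of a complete 6-ary tree of depth $j-1$ of hubs $H$ with $d(H)>s$, in which the children of a hub are disjoint subsets of it.*

*Proof.* Put $\lambda:=12C+4$ and $\Theta:=(\omega\lambda)^{1/(\beta_2-\beta_1)}$. We show that if (a) fails for $j$, then a tree as in (b) of depth $j$ exists. Since $G$ is finite, (a) holds for some $j$, and the least such $j$ proves the lemma.

Take a maximal family of disjoint hubs $H\subseteq X$ with $d(H)\le s$ and $\mu_X(H)\ge\Theta^{-j}$. As (a) fails, the family lies in a set $Z$ with $d(Z)<\psi/C$. The set $W:=X\setminus Z$ has $d(W)\le2\psi$, and $\mu_X(W)\ge1/2$ by Lemma 3.6.

Let $L_i:=\lambda^i\psi/\mu(X)^{\beta_2}$. Apply Lemma 3.2 with $\beta_2$ and $L_1$ to $W$, then with $L_2$ to each resulting hub, and so on for $j$ generations. For a hub $H$ of generation $i$, put $m:=\mu_X(H)$. Either $m>1/2$, or (3) for $X$ gives
$$\psi m^{\beta_1}\le\omega d(H)\le\omega\lambda^i\psi m^{\beta_2}.$$
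In both cases $m\ge\Theta^{-i}$. Maximality of the family now forces $d(H)>s$.

By Lemma 3.6, every child of a hub of size $\psi'$ has size at most $C\psi'$. By Lemma 3.2, the sizes of the children sum to at least $(\lambda/2-2)\psi'=6C\psi'$. So there are at least six children. □

The last lemma of this section turns a hub into a switch.

**Lemma 3.8.** *Let $H\ne V$ be a hub and let $P\le b\,t_H$ be a multiset of size $h\le\max\{c,\,d(H)/C\}$, where $b$ is a positive integer with $\omega b\le c$. Then $G[H]$ has a design of load at most $c$ with at most $Ah^p$ lightpaths that carries every $P$-bounded matrix.*

*Proof.* For $h\le c$ use Lemma 1.5(a). Otherwise $h\le\kappa/24$, with $\kappa$ taken from Lemma 3.4 for $H$. We first spread out the elements of $P$.

For $R\subseteq H$ with $\mu_H(R)<1/2$, put $Z:=H\setminus R$ and call $Y\subseteq Z$ *light* if $\mu_H(R\cup Y)<1/2$. A *configuration* consists of such an $R$, a multiset $T$ of tokens in $Z$, and an assignment of the elements of $P$ to tokens, such that:

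- $T(Y)\le d_Z(Y)$ for all light $Y$;
- every edge between $R$ and $Z$ has its own token at its end in $Z$;
- each token holds at most $\omega b$ elements, and at most $h$ tokens are empty;
- the elements are connected to their tokens with load at most $\omega b$, using only edges of $G[H]$ with an end in $R$.

In particular $d_H(R)\le|T|\le2h$.

To obtain a configuration, let $R$ maximize $P(R)-d_H(R)$. Then $d_H(R)\le h$. Place one token for each edge between $R$ and $Z$, and one for each element of $P$ in $Z$. Comparing $R$ with $R\cup Y$ gives the first condition. By (3), $P(Y)\le\omega b\,d_H(Y)$ for all $Y\subseteq R$, so the elements in $R$ can be routed out of $R$ with load at most $\omega b$. Assign each to the token of its exit edge.

Choose a configuration with $|T|$ maximum and then $|R|$ maximum. Suppose that a token holds two or more elements. It cannot be split into two tokens, so it lies in a light set $Y$ with $T(Y)=d_Z(Y)$. Subsets of $Y$ are light, so the tokens in $Y$ can be moved out of $Y$ along edge-disjoint paths of $G[Z]$, one through each edge of the cut.

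Do this and replace $R$ by $R\cup Y$. For a new light set $Y'$, the first condition follows from the old one for $Y\cup Y'$ by subtracting $T(Y)=d_Z(Y)$. The other conditions persist, contradicting the maximality of $R$.

So every token holds at most one element. Let $Q\le T$ be the multiset of occupied tokens. By Lemma 3.5, all $Q$-bounded matrices are routable in $G[Z]$. By minimality of $G$, the network $(G[Z],Q)$ has a universal design of load at most $c$ with at most $Ah^p-h$ lightpaths. Add the $h$ paths from $P$ to $Q$, which use no edge of $G[Z]$. □

## 4 Constructing the virtual layer

We place switches in many small hubs and connect them by single-commodity flows of constant total load. These flows use no edge inside the switches, so the two loads do not add up. Two preparations are needed.

**Mixing.** Let $v_1,\dots,v_n$, with $n$ even, be Euclidean vectors of mean zero and mean squared norm $\Phi$. Their indices are split into at most $M$ groups. In a *round* we bisect the index set and an adversary picks a perfect matching between the halves. Each two matched vectors are then replaced by their average.

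**Lemma 4.1.** *For every integer $\tau\ge1$, we can reach the following state within $\tau$ rounds: replacing each vector by the mean of its group leaves mean squared norm at most $2(1+4\lceil\log_2M\rceil^2)\Phi/\tau$.*

*Proof.* Expectations refer to a uniformly random index $u$. Let $\nu^2$ be the largest variance of $f(v_u)$ over all 1-Lipschitz functions $f$. Bisect at a median $m$ of a maximizing $f$. Every matched pair satisfies
$$\|v_u-v_{u'}\|^2\ge(f(v_u)-m)^2+(f(v_{u'})-m)^2.$$
So the round lowers the mean squared norm by at least $\nu^2/2$. Within $\tau$ rounds we therefore reach $\nu^2\le2\Phi/\tau$, and we stop.

For a group $H$ with mean $y_H$, take a unit vector $e_H$ with $\langle e_H,y_H\rangle=\|y_H\|$. Put $F(v):=\max_H\langle e_H,v\rangle$. Any two 1-Lipschitz functions satisfy $\mathbb E\max(f,g)\le\max(\mathbb Ef,\mathbb Eg)+2\nu$, and their maximum is again 1-Lipschitz. The linear functions have mean zero, so taking maxima along a binary tree gives $0\le\mathbb EF\le2\nu\lceil\log_2M\rceil$.

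The mean of $F$ on group $H$ is at least $\|y_H\|$. The resulting mean squared norm is thus at most $\mathbb EF^2\le(1+4\lceil\log_2M\rceil^2)\nu^2$. □

**A tree of hubs.** A *link* between two hubs is a set of edge-disjoint paths joining distinct ports of one to distinct ports of the other. Its *width* is the number of paths.

**Lemma 4.2.** *There is a constant $C_2$ such that a hub $X$ as in Lemma 3.7(b) contains at least $2^{j-1}$ disjoint hubs that form a tree of maximum degree at most 7 whose edges are links. One further link joins $X$ to one of these hubs. All links lie in $G[X]$ and have width at least $s/C_2$, and their total load is at most 7.*

*Proof.* Start with the single *open* hub $X$ and a link of length-zero paths at its ports. We repeatedly expand an open hub $X'$ that has children. We maintain that an open hub has at most two incident links and that no link uses an edge inside it.

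For each bipartition of the six children, Lemmas 3.3(b) and 3.6 give $s/(2\omega C)$ edge-disjoint paths between the sides in $G[X']$. Pass to subpaths between the sides with no inner node in a child. At least a ninth of them connect the same two children. Hence the children have a spanning tree of links of width at least $s/(18\omega C)$.

Extend each link incident with $X'$ towards a child by Lemma 3.3(c), stopping every path at the first child it meets. Keep the paths that reach the most frequent child. A width $w$ becomes at least $\min\{w,s/C\}/(12\omega)$.

Now replace $X'$ by its children. At least four have degree at most 2 in the spanning tree. Declare open two of these that received no extension.

Each link is extended at most once at each end, so $C_2:=18\omega C(12\omega)^2$ works. An expansion creates or extends at most seven links and uses no edge inside a child. Thus each edge of $G$ is used in at most one expansion. In the end $2^{j-1}$ hubs are open. □

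**Proof of Theorem 1.1.** Define the constants
$$\eta:=\min\{\varepsilon,\,1/\log_2\Theta\},\qquad r:=\lceil6/\eta\rceil,\qquad \gamma:=\frac1{(16r+4)C},\qquad \Lambda:=2C+\frac{64\omega C}{\gamma}.$$

*Step 1: regions.* Apply Lemma 3.2 to $V$ with $\beta_1$ and $L=(\Lambda+1)k$. We obtain hubs $X_1,\dots,X_N$, called *regions*, whose sizes $\psi_i$ sum to at least $\Lambda k$.

If $m:=\mu(X_i)\le1/2$, then Lemma 3.1 gives $km^{\beta_0}\le\omega d(X_i)\le\omega Lm^{\beta_1}$. If $m>1/2$, it gives $k\le\omega d(X_i)$. With the constant $m_0:=(\omega(\Lambda+1))^{-1/(\beta_1-\beta_0)}$ we conclude that
$$N\le1/m_0,\qquad m_0k/\omega\le d(X_i)\le\psi_i\le Ck.$$
The last inequality is Lemma 3.6 with $Z=V$.

Choose a constant $\zeta>0$ so small that $w:=\lceil\zeta k\rceil$ satisfies $2^{N+1}w\le k$ and $w\le m_0k/(2\omega^2C)$. Then $w\le\rho(X_i)/(2\omega)$ for all $i$. Next put $s:=\theta k$, where the constant $\theta>0$ is so small that
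$$s\le2^{-N-9}w,\qquad(8r+2)^p\,\theta^\varepsilon NC\le\tfrac12.\tag{5}$$

Since $k$ is large, Lemma 3.7 applies to every region. It gives a family of *small hubs* with union $U_i\subseteq X_i$ and an integer $j_i$. Let $X_1$ have the largest size, and let $X_*$ be a region with the largest $j_i$, denoted by $J$.

*Step 2: access paths.* For each region $X_i\notin\{X_1,X_*\}$, Lemma 3.3(b) in $V$ gives at least $\psi_i/(2\omega C)$ edge-disjoint paths from $U_i$ to $X_1$. Stop each path when it first enters another region, and let it begin at its last earlier node in $U_i$.

Declare $X_1$ and $X_*$ to be *anchors*, and make every other region an anchor independently with probability $1/2$. Keep the paths that lead from a non-anchor to an anchor. For some outcome, at least $(\Lambda-2C)k/(8\omega C)=8k/\gamma$ paths are kept.

If $a_H\ge1$ of these start in the small hub $H$, retain $q_H:=\lceil\gamma a_H\rceil$ of them as its *access paths*. Let $M$ be the number of such hubs. The access paths have load at most $N$, and
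$$q_H\le a_H\le d(H)\le s,\qquad 8k\le q:=\sum_Hq_H\le NCk,\qquad M\le\min\{N\Theta^J,\,q\}.$$
Call $H$ a *candidate* if $q_H\ge q/(2M)$. The candidates have at least $4k$ access paths in total. Let $\Gamma$ arise from $G$ by contracting each anchor and each candidate to one node. No access path has a contracted inner node.

*Step 3: choosing the switches.* Initially all access paths are *free*. We reserve some of them in two ways.

First, for each bipartition of the anchors into nonempty sides, take $w$ edge-disjoint paths of $\Gamma$ between the sides. They exist by Lemma 3.3(b). Treat these paths one after another, as follows.

For each candidate on the path that has a free access path, pick one and label the candidate by the side in which it ends. Label the two ends of the path by their own sides. Some two consecutive labelled nodes have different labels. Reserve the at most two access paths picked for these nodes. Together with the segment between the nodes, they form a walk between the sides, called a *bridge*. The candidates among the two nodes are its *piers*.

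Second, all $k$ ports can be connected to $X_*$ with constant load. Indeed, a set $Y\subseteq V\setminus X_*$ has $t(Y)\le\omega d_V(Y)$ if $\mu(Y)\le1/2$, and $d_V(Y)\ge\rho(X_*)/(2\omega)\ge\zeta k$ otherwise. Follow these paths in $\Gamma$ one after another. Stop each at the first candidate with a free access path, and reserve that access path. If there is no such candidate, stop at $X_*$.

At most $2^{N+1}w+k\le2k$ access paths have been reserved. Hence the candidates that still have a free one own at least $2k$ access paths. Make each of these candidates *active* independently with probability $1/2$. By symmetry, with probability at least $1/2$,
$$\sum_{H\text{ active}}q_H\ge k.\tag{6}$$

A bridge avoids all active hubs unless one of its piers is active, so it avoids them with probability at least $1/4$. Each candidate is a pier of at most $s$ bridges. For a fixed bipartition, the number of avoiding bridges therefore has variance at most $2sw$. By Chebyshev's inequality, it is below $w/8$ with probability at most $128s/w\le2^{-N-2}$.

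Fix an outcome that satisfies (6) and has at least $w/8$ avoiding bridges for every bipartition. An edge lies on at most $N+1$ bridges of one bipartition. Consequently any two anchors are connected in $\Gamma$ by at least $w/(8N+8)$ edge-disjoint paths avoiding the active hubs. Any $O(k)$ connections between anchors can thus be made with constant load.

*Step 4: feeders and wires.* A family of directed walks in $\Gamma$ of constant load, with no active inner node, can be *lifted* to $G$. At each contracted node that is passed, join the arrivals to the departures by Lemma 3.3(a). A walk starting at a port of $G$ inside an inactive contracted node counts as an arrival. Lifting may change which start is paired with which end. It keeps the load constant and uses no edge inside an active hub.

The port paths of Step 3 pass through no active hub before they stop. If such a path did not stop at an active hub, continue it to an anchor, using its reserved access path if it has one. Then continue to the anchor of an access path of an active hub, and follow that access path backwards. By (6), different ports can use different access paths here. After lifting, every port has a *feeder* lightpath to an active hub, and $H$ receives at most $2q_H$ feeders.

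Next take every access path of an active hub twice, continue it to $X_*$, and lift. This gives $n:=\sum_{H\text{ active}}2q_H=O(k)$ walks, called *wires*. Hub $H$ owns a share $\pi_H:=2q_H/n\ge1/(2M)$ of them.

Extend the wires through the further link of Lemma 4.2 for $X_*$ and then around its tree, traversing each tree edge twice. Each traversal uses the paths of the link with multiplicity at most $\lceil nC_2/s\rceil=O(1)$. Consecutive pieces are joined by Lemma 3.3(a).

The wires now have constant load and visit at least $2^{J-1}$ disjoint hubs $W\subseteq X_*$ in the same order. At the first visit of the tour to $W$, their entry points form a multiset bounded by a constant multiple of $t_W$.

*Step 5: passes.* A *pass* takes a fresh copy of the wires and plays up to
$$\tau:=\big\lceil2(1+4\lceil\log_2M\rceil^2)(4M)^{\eta/2}\big\rceil=O(M^\eta)$$
rounds along them. By the choice of $\eta$, we have $\tau=O(2^J)$ and $\tau=O(k^\varepsilon)$. So the rounds can be assigned in order to the hubs $W$, a constant number to each.

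For a round at $W$, cut the wires at their entry points. Join the two halves of the chosen bisection by lightpaths in $G[W]$, using Lemma 3.3(a). The resulting pairing is the adversary's matching. The pieces of the wires also become lightpaths. One more lightpath per wire leads from its end back along the wire to its start. A pass has constant load and $O(n\tau)=O(k^p)$ lightpaths.

For the moment regard each active hub as one node of the virtual graph. Each wire carries one unit of a mixture of commodities, described by a probability vector $x$. Initially the wires of $H$ carry only commodity $H$. In a round, matched wires exchange half of their contents, which puts one unit on the lightpath between them. At the end of a pass the contents return to their hub and are averaged there.

The vectors $x-\pi$ have mean zero and initial mean squared norm at most 1. By Lemma 4.1, each pass multiplies this value by at most $(4M)^{-\eta/2}$. After $r$ passes it is at most $(4M)^{-3}$. Since all shares are at least $1/(2M)$, the mixture at every active hub then satisfies $|x_H-\pi_H|\le1/(4M)\le\pi_H/2$ for all $H$.

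Take every lightpath of the $r$ passes twice. We can then send $n\pi_H\pi_{H'}$ units from $H$ to $H'$, simultaneously for all ordered pairs of active hubs. Given a $t$-bounded matrix, the feeders bring at most $2q_H=n\pi_H$ units to $H$. Send a share $\pi_{H'}$ of each demand from both of its ends to $H'$. This routes the matrix.

*Step 6: counting.* At most $h_H:=(8r+2)q_H$ of these lightpaths end in the active hub $H$. Their ends form a multiset bounded by a constant multiple of $t_H$. If $q_H=1$, then $h_H\le c$. Otherwise $q_H\le2\gamma a_H$, which gives $h_H\le d(H)/C$. So Lemma 3.8 supplies a design inside $H$ that does the work of the single node assumed in Step 5.

By (5), these designs together contain at most
$$A\sum_H h_H^p\le A(8r+2)^p\,s^\varepsilon q\le Ak^p/2$$
lightpaths. They have load at most $c$ and lie inside the active hubs. All other lightpaths avoid the edges inside active hubs, have constant load, and number $O(k^p)$.

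For sufficiently large $c$ and $A$, we have a universal design of load at most $c$ with at most $Ak^p-k$ lightpaths. Thus no counterexample exists, and Lemma 1.4 completes the proof. □

## 5 Concluding remarks

With all paths allowed and a constant factor of extra channels, the worst-case number of lightpaths is governed by the single-node cutset bound. Its exponent tends to 1 as the factor grows, but stays above 1 for every fixed factor. Both statements hold for a single traffic matrix and for all matrices at once.

The proof does not give a polynomial-time algorithm, and it does not determine how fast $c$ must grow as $\varepsilon\to0$. It also leaves open whether load 2 suffices if a constant fraction of the throughput may be lost, and what remains true for restricted path sets or non-uniform lightpath costs.
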